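# A SHORT PROOF OF THE MONTEIRO–TSUCHIYA THEOREM ON THE DERIVATIVES OF TRAJECTORIES OF A MONOTONE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Consider a solvable monotone horizontal linear complementarity problem and a weighted interior trajectory, feasible or not, with parameter $t\in(0,1]$. Monteiro and Tsuchiya proved that, as $t$ tends to 0, the derivative of the trajectory converges if the problem has a strictly complementary solution, and that $\sqrt t$ times the derivative converges otherwise. They also identified the limits. We give a short, self-contained proof of these results, including the descriptions of the limits. It rests on one estimate for the logarithmic derivative of the trajectory. Integrating that estimate gives the convergence of the trajectory and the exact order of every component in a single step. No error bound, earlier convergence theorem or implicit function theorem at $t=0$ is needed.

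## 1. Introduction.

Let $P,Q\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for a pair $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

$$xy=0,\qquad Qy-Px=q,\qquad x\ge0,\quad y\ge0, \tag{1}$$

where $xy$ is the componentwise product. The last three conditions define the feasible region, and $\Omega$ denotes the solution set. Given $a,b\in\mathbb R^n$, the trajectory $(x(t),y(t))$, $t\in(0,1]$, is defined by

$$xy=ta,\qquad Qy-Px=q+tb,\qquad x>0,\quad y>0. \tag{2}$$

The following hypotheses, which are those of Monteiro and Tsuchiya (1996), are in force everywhere below.

**Assumption 1 (Monotonicity).** If $Qv=Pu$, then $u^Tv\ge0$.

**Assumption 2 (Solvability).** $\Omega\ne\emptyset$.

**Assumption 3 (Positive starting point).** We have $a>0$, and some $(x^1,y^1)>0$ satisfies $Qy^1-Px^1=q+b$.

Let $B$ be the set of indices $j$ such that $x_j>0$ in some solution, let $N$ be the corresponding set for $y$, and let $J$ consist of the remaining indices. These sets partition $\{1,\dots,n\}$, and a strictly complementary solution exists exactly when $J=\emptyset$ (see §2).

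The study of such trajectories goes back to McLinden (1980). Their existence and convergence were treated by Kojima, Megiddo and Noma (1991) and Kojima, Mizuno and Noma (1990). Monteiro and Tsuchiya (1996) found the limit of $(\dot x,\dot y)$ when $J=\emptyset$ and that of $\sqrt t(\dot x,\dot y)$ when $J\neq\emptyset$. The aim of this paper is a simpler proof of their theorem.

Their proof first locates the trajectory and then turns to its derivative. It passes to a standard LCP by a theorem of Sznajder and Gowda (1995) and imports the convergence theorem of Kojima, Mizuno and Noma. It obtains $(x_J,y_J)=O(\sqrt t)$ from the error bound of Mangasarian and Shiau (1986). It also needs an extension of a range lemma of Ye and Anstreicher (1993), an a priori bound on the derivative, and separate compactness and uniqueness arguments for $(x_J,y_J)$ and for its derivative.

Stoer and Wechs (1998, 1999) later showed that the trajectory is analytic at 0 in $t$ or in $\sqrt t$, even for sufficient problems. Their route also begins with the orders of the components. It then rescales the variables, transforms the equations so that they remain nonsingular at $t=0$, and applies the implicit function theorem there. We do not reprove their analyticity theorem. Real algebraic geometry gives expansions in some fractional power of $t$, as Mohammad-Nezhad, Sampourmahani and Terlaky (2026) show for weighted paths in semidefinite optimization, but the exponents must then be determined separately.

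We start with the derivative. Put $\delta(t)=t+\sum_{j\in J}(x_j(t)+y_j(t))$, and suppose we know only that $\delta(t)\to0$. Linear algebra shows that each ratio $t\dot x_j/x_j$ and $t\dot y_j/y_j$ is within $O(\delta)$ of one of the numbers $0,\frac12,1$. This forces $\delta/t\le4\dot\delta$ for small $t$, so the error is integrable with respect to $dt/t$. Hence every component is asymptotic to a positive multiple of $1$, $\sqrt t$ or $t$. Convergence and the orders of the components, which the original proof takes from other theorems, thus follow from the estimate for the derivative.

The numbers $0,\frac12,1$ are familiar from the study of Newton steps and Tapia indicators for degenerate problems; see Monteiro and Wright (1994), El-Bakry, Tapia and Zhang (1996), Mizuno (1996) and especially Sturm (1999), who treats derivatives of weighted trajectories. What appears to be new here is to prove the estimate in terms of the unknown quantity $\delta$, before any rate for $\delta$ is available, and then to integrate it. The blockwise corrections in its proof are in the spirit of the layered least squares of Vavasis and Ye (1996).

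Section 2 collects some standard facts about the trajectory. Section 3 states and proves the theorem and derives its geometric meaning. The Appendix proves that the trajectory exists, so that no result on complementarity problems is used without proof.

We use the following notation. Products, quotients, powers and logarithms of vectors are componentwise, and $e$ is a vector of ones. Subscripts $B,N,J$ select entries of vectors and columns of matrices. We write $z=(x,y)$ and $A=[-P,Q]$. Every vector in $\mathbb R^{2n}$ is split into a large, a medium and a small block, and $A$ is split accordingly:

$$z_L=(x_B,y_N),\qquad z_M=(x_J,y_J),\qquad z_S=(y_B,x_N),$$

$$A_L=[-P_B,Q_N],\qquad A_M=[-P_J,Q_J],\qquad A_S=[Q_B,-P_N].$$

Thus $x^Ty=z_L^Tz_S+x_J^Ty_J$. With $a_L=(a_B,a_N)$, system (2) gives $z_Lz_S=ta_L$. Conditions on an empty block are vacuous, and a matrix with no columns has range $\{0\}$. Limits and $O(\cdot)$ refer to $t\downarrow0$, and the argument $t$ is often omitted.

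## 2. Elementary properties of the trajectory.

The material of this section is well known. By Assumption 1, $Az=Az'$ implies $(x-x')^T(y-y')\ge0$, that is,

$$x^Ty'+y^Tx'\le x^Ty+(x')^Ty'. \tag{3}$$

For two solutions of (1), the right side is zero, so $xy'=0$. Hence $B\cap N=\emptyset$ and

$$\Omega=\{z\ge0:\ Az=q,\ z_M=0,\ z_S=0\}. \tag{4}$$

This set is convex, so by averaging solutions we can fix $\bar z\in\Omega$ with $\bar z_L>0$. With $z^1=(x^1,y^1)$ as in Assumption 3, the point

$$\hat z=(1-t)\bar z+tz^1 \tag{5}$$

is positive and satisfies $A\hat z=q+tb$ for every $t\in(0,1]$.

**Lemma 2.1.** *Let $u,v,u',v'$ be positive vectors of the same dimension. If $uv=u'v'$ and $(u-u')^T(v-v')\ge0$, then $(u,v)=(u',v')$.*

**Proof.** Since $v'=uv/u'$, we have $(u-u')(v-v')=-v(u-u')^2/u'$. Summing the components gives $u=u'$, and then $v=v'$. □

**Proposition 2.2.** *For each $t\in(0,1]$, system (2) has exactly one solution $z(t)$, and $z(\cdot)$ is continuously differentiable.*

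The usual continuation proof is given in the Appendix. The next lemma contains all the preliminary bounds we need. Its argument is also a standard one; compare Güler and Ye (1993).

**Lemma 2.3.** *We have $z_S=O(t)$, $z_L^{-1}=O(1)$ and $z_M\to0$.*

**Proof.** Both $x^Ty$ and $\hat x^T\hat y$ are $O(t)$, the second because $\bar x^T\bar y=0$. So (3), applied to $z(t)$ and $\hat z$, gives

$$(1-t)\,\bar z_L^Tz_S+t\,(x^Ty^1+y^Tx^1)=O(t).$$

All terms are nonnegative, and $\bar z_L$ and $z^1$ are positive. Hence $z_S=O(t)$ and $z=O(1)$. It follows that $z_L^{-1}=z_S/(ta_L)=O(1)$. Every accumulation point of the bounded curve $z(t)$ as $t\downarrow0$ solves (1), so $z_M\to0$ by (4). □

## 3. Limits of the trajectory and of its derivative.

We state the main result first and prove it after three lemmas. Fix any $z^0=(u^0,v^0)$ with $Az^0=b$; for instance, $z^1-\bar z$ is such a vector.

**Theorem 3.1 (Monteiro and Tsuchiya).** *Under Assumptions 1–3, the following hold as $t\downarrow0$.*

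*(a) Both $z(t)$ and $z(t)-t\dot z(t)$ converge to the unique maximizer $z^*=(x^*,y^*)$ of*

$$\sum_{j\in B}(a_j\log x_j-v^0_jx_j)+\sum_{j\in N}(a_j\log y_j-u^0_jy_j) \tag{6}$$

*over $\{(x,y)\in\Omega:\ x_B>0,\ y_N>0\}$.*

*(b) We have $\dot x_N\to a_N/y_N^*$ and $\dot y_B\to a_B/x_B^*$.*

*(c) If $J=\emptyset$, then $(\dot x_B,\dot y_N)$ converges to the unique optimal solution of*

$$\begin{aligned}\text{minimize}\quad&\tfrac12\|a_B^{1/2}u_B/x_B^*\|^2+\tfrac12\|a_N^{1/2}v_N/y_N^*\|^2\\ \text{subject to}\quad&Q_Nv_N-P_Bu_B=f,\end{aligned} \tag{7}$$

*where $f=b+P_N(a_N/y_N^*)-Q_B(a_B/x_B^*)$.*

*(d) If $J\ne\emptyset$, then the system*

$$uv=a_J,\qquad Q_Jv-P_Ju\in\operatorname{Range}[-P_B,Q_N],\qquad u>0,\quad v>0 \tag{8}$$

*has exactly one solution $(l^x,l^y)$, and*

$$\frac{(x_J,y_J)}{\sqrt t}\to(l^x,l^y),\qquad \sqrt t\,(\dot x_J,\dot y_J)\to\tfrac12(l^x,l^y),\qquad \sqrt t\,(\dot x_N,\dot y_B)\to0.$$

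*Moreover, $\sqrt t\,(\dot x_B,\dot y_N)$ converges to the unique optimal solution of (7) with $f=\frac12(P_Jl^x-Q_Jl^y)$.*

In the numbering of Monteiro and Tsuchiya (1996), part (a) is Theorems 2.3(b) and 3.1, part (b) is Corollary 3.6, part (c) is Theorem 3.8, and part (d) is Theorems 3.11, 3.13, 3.15 and 3.16.

Define a vector of exponents $\alpha\in\mathbb R^{2n}$ and a function $\delta$ by

$$\alpha_L=0,\qquad \alpha_M=\tfrac12e,\qquad \alpha_S=e,\qquad \delta(t)=t+e^Tz_M(t).$$

For each $j$, the exponents of $x_j$ and $y_j$ add up to 1. By Lemma 2.3, $\delta(t)\to0$. The following estimate is the main step.

**Lemma 3.2.** *We have $t\dot z/z=\alpha+O(\delta)$.*

**Proof.** Let $r=t\dot z-\alpha z$. We must show that $r/z=O(\delta)$. We first find a vector $w$ with

$$Aw=Ar,\qquad w/z=O(\delta). \tag{9}$$

Put

$$g=tb-A_Sz_S=O(t),\qquad h=g-A_Mz_M=O(\delta).$$

Since $A\dot z=b$, we have $Ar=g-\frac12A_Mz_M=\frac12(g+h)$. The equations $Az=q+tb$ and $q=A_L\bar z_L$ show that

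$$h=A_L(z_L-\bar z_L)\in\operatorname{Range}A_L,\qquad g=h+A_Mz_M\in\operatorname{Range}[A_L,A_M].$$

Apply the pseudoinverse of the fixed matrix $A_L$ to $h$, and that of $[A_L,A_M]$ to $g$. Extend the two resulting vectors by zeros and let $w$ be their average. Then

$$Aw=Ar,\qquad w_L=O(\delta),\qquad w_M=O(t),\qquad w_S=0.$$

Now $z_L^{-1}=O(1)$ and $tz_M^{-1}=(y_J/a_J,\,x_J/a_J)=O(\delta)$. This proves (9).

Monotonicity transfers the bound from $w$ to $r$. Differentiating $xy=ta$ gives $t\dot x/x+t\dot y/y=e$. Since complementary exponents add up to 1, we have $r/z=(\rho,-\rho)$ for some $\rho\in\mathbb R^n$. Write $w/z=(\xi,\eta)$. The vector

$$r-w=\big(x(\rho-\xi),\,-y(\rho+\eta)\big)$$

lies in $\operatorname{Null}A$. So Assumption 1 and $xy=ta$ give $\sum_ja_j(\rho_j-\xi_j)(\rho_j+\eta_j)\le0$. After completing the square, this reads

$$\sum_ja_j(2\rho_j-\xi_j+\eta_j)^2\le\sum_ja_j(\xi_j+\eta_j)^2.$$

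Since $\xi$ and $\eta$ are $O(\delta)$, so is $\rho$. □

We now integrate. Below, $t^{-\alpha}$ and $t^{1-\alpha}$ denote the vectors with entries $t^{-\alpha_i}$ and $t^{1-\alpha_i}$.

**Lemma 3.3.** *There is a positive vector $c\in\mathbb R^{2n}$ such that*

$$t^{-\alpha}z\to c,\qquad t^{1-\alpha}\dot z\to\alpha c. \tag{10}$$

**Proof.** Since $\delta\to0$, Lemma 3.2 gives $t\dot z_M\ge\frac14z_M$ for all small $t$. Hence $t\dot\delta=t+te^T\dot z_M\ge\frac14\delta$. Let $\varphi_i(t)=\log(t^{-\alpha_i}z_i(t))$. By Lemma 3.2 again, there is a constant $C$ such that, for all small $t$,

$$|\dot\varphi_i|=\frac1t\left|\frac{t\dot z_i}{z_i}-\alpha_i\right|\le\frac{C\delta}{t}\le4C\dot\delta .$$

Therefore $|\varphi_i(t)-\varphi_i(s)|\le4C\delta(t)$ whenever $0<s<t$ and $t$ is small. By Cauchy's criterion, $\varphi_i$ has a finite limit, which we call $\log c_i$. This proves the first limit in (10). Multiplying it by $t\dot z/z\to\alpha$ gives the second. □

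It remains to identify $c$ and to treat $\dot z_L$. One orthogonality relation serves for both $c_L$ and $\dot z_L$. It is the part of the Ye–Anstreicher range lemma that is needed here, and it has a direct proof.

**Lemma 3.4.** *For every $t\in(0,1]$, the vectors $a_L/z_L-z^0_S$ and $a_L\dot z_L/z_L^2$ are orthogonal to $\operatorname{Null}A_L$.*

**Proof.** Let $A_Lp=0$. The vector $(u,v)=z-\bar z-tz^0$ lies in $\operatorname{Null}A$, and it stays there when $\lambda p$ is added to its large block. Its small block is $z_S-tz_S^0$. Assumption 1 gives

$$u^Tv+\lambda\,p^T(z_S-tz^0_S)\ge0\qquad\text{for all }\lambda\in\mathbb R,$$

so the coefficient of $\lambda$ vanishes. As $z_S=ta_L/z_L$, this is the first assertion. Differentiating that assertion in $t$ gives the second. □

**Proof of Theorem 3.1.** (a) By (10), $z$ converges to the point $z^*$ with $z_L^*=c_L>0$, $z_M^*=0$ and $z_S^*=0$. This point solves (1). Also $t\dot z=z\,(t\dot z/z)\to z^*\alpha=0$, so $z-t\dot z\to z^*$.

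By (4), problem (6) amounts to maximizing a strictly concave function of $z_L>0$ subject to $A_Lz_L=q$. The gradient at $z_L^*$ is $a_L/z_L^*-z_S^0$. It is orthogonal to $\operatorname{Null}A_L$, by passing to the limit in Lemma 3.4. So $z^*$ is the unique maximizer.

(b) By (10), $\dot z_S\to c_S$. The identity $z_Lz_S=ta_L$ gives $c_S=a_L/z_L^*$.

To prepare for (c) and (d), let $\zeta>0$ and $f\in\operatorname{Range}A_L$, and define

$$\Lambda(\zeta,f)=\operatorname{argmin}\{\tfrac12\|a_L^{1/2}p/\zeta\|^2:\ A_Lp=f\}.$$

Thus $\Lambda(z_L^*,f)$ is the unique optimal solution of (7). The map $\Lambda$ is continuous, and it is linear in $f$. Indeed, let $Ep=f'$ be the system $A_Lp=f$ with a fixed set of redundant rows removed, so that $E$ has full row rank, and put $D=\operatorname{diag}(\zeta^2/a_L)$. Then $\Lambda(\zeta,f)=DE^T(EDE^T)^{-1}f'$, read as 0 if no rows remain.

The second assertion of Lemma 3.4 is the optimality condition for $p=\dot z_L$ when $\zeta=z_L$ and $f=A_L\dot z_L$. Since $A\dot z=b$, we obtain

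$$\dot z_L=\Lambda(z_L,f(t)),\qquad f(t)=b-A_M\dot z_M-A_S\dot z_S\in\operatorname{Range}A_L. \tag{11}$$

(c) If $J=\emptyset$, then $f(t)\to b-A_S(a_L/z_L^*)$ by (b). This is the vector $f$ in the statement, and it lies in the closed subspace $\operatorname{Range}A_L$. Now let $t\downarrow0$ in (11).

(d) Write $c_M=(l^x,l^y)$. The three displayed limits in (d) follow from (10). Hence $\sqrt t\,f(t)\to-\frac12A_Mc_M$, and (11) yields

$$A_Mc_M\in\operatorname{Range}A_L,\qquad \sqrt t\,\dot z_L\to\Lambda\big(z_L^*,-\tfrac12A_Mc_M\big).$$

The second relation is the last assertion of (d). The first, together with $c_M>0$ and $x_Jy_J=ta_J$, shows that $(l^x,l^y)$ solves (8).

Finally, let $(u,v)$ be any solution of (8). Then $(u-l^x,v-l^y)$ is the medium block of a vector in $\operatorname{Null}A$ whose small block is zero. Assumption 1 gives $(u-l^x)^T(v-l^y)\ge0$, and Lemma 2.1 gives $(u,v)=(l^x,l^y)$. □

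We close with the geometric interpretation, also due to Monteiro and Tsuchiya. By a *face* we mean a set obtained from the feasible region by requiring one or more variables to vanish; every proper face has this form. Let $d=\lim\dot z$ if $J=\emptyset$, and let $d=\lim\sqrt t\,\dot z$ otherwise.

**Corollary 3.5.** *Under Assumptions 1–3, $d\neq0$, and both $\dot z/\|\dot z\|$ and $(z-z^*)/\|z-z^*\|$ converge to $d/\|d\|$. If $J=\emptyset$ or $B\cup N=\emptyset$, then $d$ makes a positive angle with every face containing $z^*$. Otherwise $d$ is tangent at $z^*$ to the face defined by $x_N=0$ and $y_B=0$.*

**Proof.** If $J=\emptyset$, then $d_S>0$, and integration gives $z-z^*=t(d+o(1))$. If $J\ne\emptyset$, then $d_M>0$, $d_S=0$ and $z-z^*=2\sqrt t(d+o(1))$. This proves the first assertion.

If $J=\emptyset$ or $B\cup N=\emptyset$, then $d_i>0$ whenever $z_i^*=0$. A face containing $z^*$ lies in the hyperplane $z_i=0$ for some such $i$, and $d$ makes the angle $\arcsin(d_i/\|d\|)>0$ with that hyperplane.

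In the remaining case, $Ad=\lim\sqrt t\,b=0$. Since $z_L^*>0$, $d_M>0$ and $d_S=0$, the point $z^*+\varepsilon d$ lies in the stated face for all small $\varepsilon>0$. □

## Appendix.

The following proof adapts the continuation argument of Kojima, Megiddo and Noma (1991) to the horizontal problem.

**Proof of Proposition 2.2.** Define $F(z)=(xy,Az)$ for $z>0$. By Assumption 1 and Lemma 2.1, $F$ is injective. Its Jacobian is nonsingular: if $yu+xv=0$ and $Qv=Pu$, then $0\le u^Tv=-\sum_jy_ju_j^2/x_j$, so $u=v=0$. Hence $F$ is a diffeomorphism onto an open set $V\subseteq\mathbb R^{2n}$.

Fix $t\in(0,1]$, take $\hat z$ from (5), and let $W=\{p>0:(p,q+tb)\in V\}$. This set is open and contains $\hat x\hat y$. It is also closed in the positive orthant. Indeed, suppose that $F(z^k)=(p^k,q+tb)$ and $p^k\to p>0$ as $k\to\infty$. Inequality (3), applied to $z^k$ and $\hat z>0$, shows that the sequence $z^k$ is bounded. Any accumulation point $z\ge0$ satisfies $xy=p$ and $Az=q+tb$. Thus $z>0$ and $p\in W$.

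The positive orthant is connected, so it equals $W$. Therefore $z(t)=F^{-1}(ta,q+tb)$ is the unique solution of (2), and it is continuously differentiable in $t$. □
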